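# A parameter-independent convergence ball for modified Newton-DSS methods, with radius of optimal order in the number of steps per Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Newton-DSS method solves $F(x)=0$ when $F$ is holomorphic and $F'=W+iT$, with $W$ and $T$ real symmetric positive definite. Its known local convergence theorem needs sufficiently many inner iterations, and its radius tends to zero as the DSS contraction factor tends to one. We remove both restrictions and the Lipschitz hypothesis. Suppose that the above structure holds on a ball of radius $R$ about a solution $x_*$, in the norm induced by $W(x_*)+T(x_*)$. Then the method with $p$ steps per Jacobian ($p=2$ is the original method) converges monotonically from the ball of radius $R/(100\sqrt p)$. This holds for every DSS parameter, all positive inner counts and every spectrum of $W^{-1}T$. In the worst case over this class, the radius of monotone convergence has exact order $R/\sqrt p$, and the radius of convergence has exact order $R\sqrt{\ln(p+1)/p}$. We also prove a semilocal theorem with the same uniformity.

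**Keywords** Complex nonlinear system · Double-step scale splitting · Modified Newton method · Convergence radius

## 1 Introduction

Let $\mathbb D\subset\mathbb C^n$ be open and convex, and consider the system

$$F(x)=0,\qquad F:\mathbb D\to\mathbb C^n. \tag{1.1}$$

Throughout, $F$ is continuously differentiable with a complex Jacobian matrix, that is, holomorphic. We assume that

$$F'(x)=W(x)+iT(x),\qquad W(x),\ T(x)\ \text{real symmetric positive definite for all }x\in\mathbb D. \tag{1.2}$$

Large systems of this kind are usually treated by inexact Newton methods [1]. Bai and Guo [2] used the HSS iteration as the inner solver, and Guo and Duff [3] gave a semilocal analysis. Wu and Chen [4] took two outer steps with each Jacobian. Li and Guo [5] allowed any number of steps, as in Shamanskii's method [6]. Hölder versions of the theory appear in [7, 8].

For the structure (1.2), Xie, Lin and Wu [9] combined the two-step outer iteration with the double-step scale splitting (DSS) iteration of Zheng, Huang and Peng [10], which Salkuyeh [11] calls TSCSP. Later, Yu and Wu [12] analyzed a related inner solver under a Hölder condition.

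For linear systems, DSS converges for every parameter $\alpha>0$. The nonlinear result [9, Theorem 3.1] is much more restrictive. Let $\beta$ bound $\|W(x_*)\|_2$ and $\|T(x_*)\|_2$, let $\gamma$ bound $\|F'(x_*)^{-1}\|_2$, and let $L$ be the sum of the Lipschitz constants of $W$ and $T$ at $x_*$. That theorem needs the DSS iteration matrix at $x_*$ to have Euclidean norm $\theta_2<1$. It also needs inner counts above a threshold $u$ with $2\beta\gamma\theta_2^u<1$. Its Euclidean radius is at most a number $r_1$, whose defining equation [9, Lemma 3.4] gives

$$r_1<\frac{\alpha(1-\theta)}{2(1+\alpha)^2\beta^2\gamma^3L}, \tag{1.3}$$

where $\theta\le\theta_2$ is the spectral radius of that matrix.

The classical theory of Newton-iterative methods [13, 14] allows any fixed number of inner iterations, but in a neighborhood that depends on the inner iteration. All these analyses, as far as we know, absorb the nonlinearity into the margin by which the inner iteration contracts. This margin vanishes as $\alpha\to0$, as $\alpha\to\infty$, and as an eigenvalue of $W^{-1}T$ tends to $0$ or $\infty$.

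We show that no such margin is needed. Suppose that $\mathbb D$ contains the ball of radius $R$ about a solution in the norm induced by $W(x_*)+T(x_*)$, and that each Jacobian serves for $p$ steps.

- The method converges monotonically from the ball of radius $R/(100\sqrt p)$, for all $\alpha$, all positive inner counts and all $\theta$. One of the error bounds does not involve $\theta$ at all (Theorem 3.1).
- Without monotonicity, the radius can be taken of order $R\sqrt{\ln(p+1)/p}$ (Theorem 3.2).
- Both orders in $p$ are best possible in the worst case (Theorem 3.3).

The proof starts from the classical inequalities of Harnack and Carathéodory. They bound $F''$ in local norms, in the spirit of self-concordance [15]. The main new step is Lemma 3.2, which uses the full symmetry of $F''$ to bound the nonlinear terms by the energy that DSS dissipates.

The paper is arranged as follows. Section 2 describes the method. Sections 3 and 4 contain the local and semilocal theorems. Section 5 gives an extremal example and an application to the Helmholtz test problem of [9]. Section 6 concludes.

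## 2 The modified Newton-DSS method

For $Ay=f$ with $A=W+iT$ and a parameter $\alpha>0$, the DSS iteration is

$$\begin{cases}(\alpha W+T)y_{l+1/2}=i(W-\alpha T)y_l+(\alpha-i)f,\\ (\alpha T+W)y_{l+1}=i(\alpha W-T)y_{l+1/2}+(1-i\alpha)f.\end{cases}$$

If $y_0=0$, then $y_l=(I-M^l)A^{-1}f$, where

$$M=(\alpha T+W)^{-1}(\alpha W-T)(\alpha W+T)^{-1}(\alpha T-W).$$

We write $M(x)$ for this matrix when $A=F'(x)$, and $\theta(x)$ for its spectral radius.

**Algorithm 1** (The $p$-step modified Newton-DSS method). Choose $x_0\in\mathbb D$, $\alpha>0$ and an integer $p\ge1$. For $k=0,1,\dots$:

1. Set $x_{k,0}=x_k$.
2. For $j=0,\dots,p-1$, apply $l_{k,j}\ge1$ DSS iterations, starting from zero, to $F'(x_k)y=-F(x_{k,j})$. Add the result to $x_{k,j}$:
$$x_{k,j+1}=x_{k,j}-(I-M(x_k)^{l_{k,j}})F'(x_k)^{-1}F(x_{k,j}).$$
3. Set $x_{k+1}=x_{k,p}$.

The method of [9] is the case $p=2$. The counts are arbitrary, so they may come from residual tests. Put $N_k=\sum_jl_{k,j}$. We call the method *well defined* if every $x_{k,j}$ lies in $\mathbb D$.

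For a positive definite matrix $X$, let $\|v\|_X=(v^*Xv)^{1/2}$. Set

$$a=\tfrac12(\alpha+\alpha^{-1})\ge1,\qquad H=W+T,\qquad K=(W^{-1}+T^{-1})^{-1},\qquad G=(K^{-1}+aH^{-1})^{-1}.$$

Given $x\in\mathbb D$, there is a real nonsingular $S$ with

$$W(x)=S^\top\operatorname{diag}(w)S,\qquad T(x)=S^\top\operatorname{diag}(t)S,\qquad w,t>0,\quad w+t=1.$$

Here and below we omit the coordinate index. Replacing $F$ by $S^{-\top}F(S^{-1}\,\cdot\,)$ preserves (1.2), the algorithm, and the norms induced by $W,T,H,K,G$. We call the new variables the *coordinates at $x$*. In them, $\|\cdot\|:=\|\cdot\|_{H(x)}$ is the Euclidean norm and $\|F'(x)^{-1}\|\le\sqrt2$.

As in [10, 11], substitution gives $M(x)=\operatorname{diag}(m)$ with

$$m=\frac{as-1}{as+1},\qquad s=\frac{2wt}{w^2+t^2},\qquad |m|=\frac{1-\eta}{1+\eta},\qquad \eta=\min\Big\{as,\frac1{as}\Big\}.$$

In particular $\theta(x)<1$. Since $\frac12\le w^2+t^2\le\max\{w,t\}$, we have

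$$2wt\le2\min\{w,t\}\le s\le4wt\le1. \tag{2.1}$$

For $l\ge1$, the function $\psi_l(\eta)=1-\big(\frac{1-\eta}{1+\eta}\big)^l$ is increasing and concave on $[0,1]$, with $\psi_l(0)=0$ and $\psi_l(1)=1$. Therefore

$$\psi_l(\eta)\ge\eta,\qquad \psi_l(c\eta)\ge c\,\psi_l(\eta)\quad(0\le c\le1). \tag{2.2}$$

In the coordinates at $x$, define two further norms by

$$\Delta_l(v)^2=\|v\|^2-\|M(x)^lv\|^2=\sum\psi_{2l}(\eta)|v|^2,\qquad \Gamma(v)^2=\sum\min\{s,1/a\}\,|v|^2.$$

The first measures the energy removed by $l$ DSS iterations. The diagonal entries of $K$ and $G$ are $wt$ and $((wt)^{-1}+a)^{-1}$. Hence (2.1) and (2.2) give

$$\Gamma(v)\le\Delta_l(v)\le\|v\|,\qquad \frac2a\|v\|_{K(x)}^2\le\Gamma(v)^2,\qquad \|v\|_{G(x)}^2\le\Gamma(v)^2\le8\|v\|_{G(x)}^2. \tag{2.3}$$

For the first inequality, note that $\min\{s,1/a\}\le\eta$.

## 3 Local convergence theorems of the modified Newton-DSS method

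Write $\|\cdot\|_*=\|\cdot\|_{H(x_*)}$, $\theta=\theta(x_*)$ and $e_k=x_k-x_*$.

**Assumption 3.1** *The holomorphic map $F$ satisfies (1.2), $F(x_*)=0$, and $\{x:\|x-x_*\|_*<R\}\subset\mathbb D$ for some $R>0$.*

We use the constants

$$\chi=\frac{101}{99},\qquad \Lambda=\frac{2\chi^{5/2}}{0.99R}<\frac{2.13}R.$$

For $0\le r\le R/100$, put

$$\chi_r=\frac{R+r}{R-r}\le\chi,\qquad \epsilon=\frac{2.15\,r}R\le0.0215.$$

**Lemma 3.1** *Let Assumption 3.1 hold, except that $F(x_*)=0$ is not required. Let $\|x-x_*\|_*\le r$ and $\|\xi-x_*\|_*\le r$, where $r\le R/100$. Then:*

(i) *$\chi_r^{-1}X(x_*)\preceq X(x)\preceq\chi_rX(x_*)$ for $X=W,T,H,K,G$.*

(ii) *$1-\theta(x)^l\ge\chi_r^{-2}(1-\theta^l)$ for every $l\ge1$.*

(iii) *The trilinear form $\Theta(u,v,z)=u^\top F''(\xi)(v,z)$ is symmetric in all three arguments, and*

$$|\Theta(u,v,z)|\le\Lambda\|u\|_{X(x)}\|v\|_{X(x)}\|z\|_{H(x)}\qquad(X=W,T). \tag{3.1}$$

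*Proof* For $X=W,T$ and $v\ne0$, the function $v^*X(\cdot)v$ is positive and harmonic on each complex disc in $\mathbb D$. Harnack's inequality on the disc of radius $R$ centered at $x_*$ and passing through $x$ gives (i) for $W$ and $T$. The other cases follow by addition and inversion.

By (i) and the Courant–Fischer theorem, each ordered eigenvalue $\mu=t/w$ of $W^{-1}T$ changes by a factor of at most $\chi_r^2$ between $x_*$ and $x$. The same is then true of $s=2/(\mu+\mu^{-1})$ and of $\eta$. Since $1-\theta(x)^l=\psi_l(\min\eta)$, part (ii) follows from (2.2).

The form $\Theta$ is symmetric in $(v,z)$ because $F''$ is a second derivative. It is symmetric in $(u,v)$ because $F'$ is a symmetric matrix. If $\|z\|_*<0.99R$, the power series of $\zeta\mapsto F'(\xi+\zeta z)$ gives

$$\Theta(u,v,z)=\frac1\pi\int_0^{2\pi}e^{-i\phi}u^\top W(\xi+e^{i\phi}z)v\,d\phi=\frac i\pi\int_0^{2\pi}e^{-i\phi}u^\top T(\xi+e^{i\phi}z)v\,d\phi.$$

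The Cauchy–Schwarz inequality and the mean value property bound this by $2\|u\|_{X(\xi)}\|v\|_{X(\xi)}$ for $X=W,T$. Now use homogeneity in $z$, together with $X(\xi)\preceq\chi^2X(x)$ and $\|z\|_*\le\chi^{1/2}\|z\|_{H(x)}$. □

Since $\chi^{1/2}\Lambda<2.15/R$, we have $\Lambda\|v\|_{H(x)}\le\epsilon$ whenever $\|v\|_*\le r$.

**Lemma 3.2** *Work in the coordinates at $x$. Let $\Theta$ be a symmetric trilinear form satisfying (3.1), and let $D=I-M(x)^l$ with $l\ge1$. Then*

$$|\Theta(u,v,z)|\le\frac\Lambda{\sqrt2}\|u\|\|v\|\|z\|, \tag{3.2}$$

$$|\Theta(Du,v,z)|\le\Lambda\Big[\Delta_l(u)\Delta_l(v)\|z\|+\Gamma(z)\Big(\tfrac12\Delta_l(u)\|v\|+2\|u\|\Delta_l(v)\Big)\Big]. \tag{3.3}$$

*Proof* We may take $\Lambda=1$. Write $v=v^-+v^+$, where $v^-$ keeps the coordinates with $t\le w$. Put

$$[v]^2=\sum\min\{w,t\}|v|^2=\|v^-\|_T^2+\|v^+\|_W^2.$$

Apply (3.1) with $X=T$ to $u^-$ and with $X=W$ to $u^+$. Since $\|v\|_T^2+\|v\|_W^2=\|v\|^2$, the Cauchy–Schwarz inequality yields

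$$|\Theta(u,v,z)|\le[u]\,\|v\|\|z\|. \tag{3.4}$$

This proves (3.2), because $[u]^2\le\frac12\|u\|^2$.

Among three signs, two must agree. Accordingly,

$$\begin{aligned}\Theta(u,v,z)={}&\Theta(u^-,v^-,z)+\Theta(u^+,v^+,z)\\&+\Theta(u^-,v^+,z^-)+\Theta(u^+,v^-,z^+)\\&+\Theta(u^-,v^+,z^+)+\Theta(u^+,v^-,z^-).\end{aligned}$$

By symmetry, we may apply (3.1) to the two arguments of equal sign in each term. The Cauchy–Schwarz inequality on each line gives

$$|\Theta(u,v,z)|\le[u][v]\|z\|+[u]\|v\|[z]+\|u\|[v][z]. \tag{3.5}$$

Next let $P$ project onto the coordinates with $as\ge1$, and let $Q=I-P$. Put $\delta=\psi_{2l}(\eta)$ and $\nu=\psi_{2l}(1/a)$, so that $1/a\le\nu\le1$.

- If $as\ge1$, then $s\eta=1/a$, so (2.2) gives $s\delta\le\nu\le\delta$. Also $0\le1-m^l\le\delta$. Hence $s(1-m^l)^2\le\nu\delta$.
- If $as<1$, then $s=\eta/a\le\delta/a$. Also $s(1-m^l)^2\le\frac{4\eta}{a(1+\eta)^2}=\frac{1-m^2}a\le\nu\delta$.

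Together with (2.1), these bounds give

$$[Du]\le\sqrt{\nu/2}\,\Delta_l(u),\qquad \|Pv\|\le\frac{\Delta_l(Pv)}{\sqrt\nu},\qquad [Qv]\le\frac{\Delta_l(Qv)}{\sqrt{2a}}.$$

By the definition of $\Gamma$, we also have $\|Pz\|=\sqrt a\,\Gamma(Pz)$ and $[Qz]\le\Gamma(Qz)/\sqrt2$. Consequently

$$\|Pv\|+[Qv]\le\sqrt{2/\nu}\,\Delta_l(v),\qquad \|Pz\|+[Qz]\le\sqrt{2a}\,\Gamma(z).$$

Finally, split

$$\Theta(Du,v,z)=\Theta(Du,Pv,z)+\Theta(Du,Qv,Pz)+\Theta(Du,Qv,Qz).$$

Apply (3.4) to the first term. Apply it to the second term with $Qv$ as the weighted argument. Apply (3.5) to the third. This gives

$$|\Theta(Du,v,z)|\le[Du]\big(\|Pv\|+[Qv]\big)\|z\|+[Du]\|v\|[Qz]+\|Du\|[Qv]\big(\|Pz\|+[Qz]\big).$$

The preceding bounds and $\|Du\|\le2\|u\|$ imply (3.3). □

**Lemma 3.3** *Under Assumption 3.1, let $\|e\|_*,\|z\|_*\le r\le R/100$, $x=x_*+e$, $l\ge1$ and*

$$z'=z-(I-M(x)^l)F'(x)^{-1}F(x_*+z).$$

*In the coordinates at $x$, set $\Delta=\Delta_l(z)$, $b=\Lambda\|z\|\Gamma(e)$ and $Y=\epsilon\Delta+b$. Then*

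$$\|z'\|_*^2\le\|z\|_*^2-\Delta^2+15Y\Delta+90Y^2, \tag{3.6}$$

$$\Gamma(z')\le\Gamma(z)+12Y,\qquad \|z'\|\le(\theta(x)^l+3\epsilon)\|z\|. \tag{3.7}$$

*Proof* Put $A=F'(x)$, $M=M(x)$, $D=I-M^l$, $g=F(x_*+z)-Az$ and $h=A^{-1}g$. Then

$$z'=z-D(z+h)=M^lz-Dh.$$

For every $u$,

$$u^\top g=\int_0^1u^\top\big(F'(x_*+\tau z)-F'(x_*+e)\big)z\,d\tau=\int_0^1\Theta_\tau(u,z,\tau z-e)\,d\tau.$$

Here $\Theta_\tau$ is the average of the forms in Lemma 3.1(iii) over the segment from $x$ to $x_*+\tau z$. It is symmetric and satisfies (3.1). Moreover,

$$\Lambda\int_0^1\|\tau z-e\|\,d\tau\le\tfrac32\epsilon,\qquad \Lambda\|z\|\int_0^1\Gamma(\tau z-e)\,d\tau\le\tfrac12\epsilon\Delta+b.$$

Thus (3.2) gives

$$\|h\|\le\tfrac32\epsilon\|z\|, \tag{3.8}$$

which proves the second inequality in (3.7).

The matrices $D$ and $A$ are diagonal, so $u^*Dh=(DA^{-1}\bar u)^\top g$. The entries of $A^{-1}$ have modulus at most $\sqrt2$. Hence (3.3) shows that, whenever $\|u\|\le\lambda\|z\|$,

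$$|u^*Dh|\le\sqrt2\Big[\Delta_l(u)\big(\tfrac74\epsilon\Delta+\tfrac12b\big)+\lambda\Delta(\epsilon\Delta+2b)\Big]. \tag{3.9}$$

Take $u=(I+M^l)h$. Then $u^*Dh=\Delta_l(h)^2$ and $\Delta_l(u)\le2\Delta_l(h)$, and we may use $\lambda=3\epsilon$. Since $\epsilon\Delta(\epsilon\Delta+2b)\le Y^2$, we obtain

$$\Delta_l(h)^2\le5Y\Delta_l(h)+5Y^2,$$

and therefore $\Delta_l(h)\le6Y$. The first inequality in (3.7) follows from $\Gamma(Dh)\le2\Delta_l(h)$.

Set $\Delta'=\Delta+6Y$ and $\omega=1+\frac32\epsilon<1.033$. Define

$$y_1=z'+M^lz=2M^lz-Dh,\qquad y_2=z'+z=(I+M^l)z-Dh.$$

Each of the vectors $v=z+h,\ y_1/2,\ y_2/2$ satisfies $\Delta_l(v)\le\Delta'$ and $\|v\|\le\omega\|z\|$. With $E=H(x)-H(x_*)$, expanding the squares gives

$$\|z'\|_*^2-\|z\|_*^2+\Delta^2=-\operatorname{Re}\,y_1^*Dh+\operatorname{Re}\,(D(z+h))^*Ey_2.$$

By (3.9), the first term on the right is at most

$$\sqrt2\,\Delta'\big[(\tfrac72+2\omega)\epsilon\Delta+(1+4\omega)b\big].$$

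For the second term, write $E=\frac12[(1-i)B+(1+i)\bar B]$, where $B=F'(x)-F'(x_*)$. We have $u^\top Bv=\Theta(u,v,e)$ for an averaged form $\Theta$ as above. All our norms are invariant under conjugation, so (3.3) bounds the second term by

$$\sqrt2\,\Delta'\big[2\epsilon\Delta'+5\omega b\big].$$

The sum of the two bounds is at most $\sqrt2(1+9\omega+12\epsilon)Y\Delta'\le15Y\Delta'$. This is (3.6). □

For a fixed outer step $k$, we use the coordinates at $x_k$ and write

$$z_j=x_{k,j}-x_*,\qquad \Delta_{(j)}=\Delta_{l_{k,j}}(z_j),\qquad \Sigma_k=\sum_{j<p}\Delta_{(j)}^2,\qquad \Gamma_k=\Gamma(e_k).$$

Let $Y_j$ be the quantity $Y$ of Lemma 3.3 for step $j$. Since $\Gamma_k\le\Delta_{(0)}$, whenever that lemma applies we have

$$Y_j\le\epsilon(\Delta_{(j)}+\Delta_{(0)}). \tag{3.10}$$

**Theorem 3.1** *Let Assumption 3.1 hold, and suppose that*

$$\|x_0-x_*\|_*\le\frac R{100\sqrt p}.$$

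*For every $\alpha>0$ and all positive integers $l_{k,j}$, Algorithm 1 is well defined and converges to $x_*$. Moreover,*

$$\|e_{k+1}\|_*^2\le\Big(1-\frac{1-\theta^{2N_k}}{12}\Big)\|e_k\|_*^2, \tag{3.11}$$

$$\|e_{k+1}\|_*\le\prod_{j=0}^{p-1}\Big(\theta^{l_{k,j}}+\frac{13\|e_k\|_*}R\Big)\,\|e_k\|_*, \tag{3.12}$$

$$\sum_{k=0}^\infty\|e_k\|_{K(x_*)}^2\le3a\,\|e_0\|_*^2. \tag{3.13}$$

*Proof* Suppose that $r:=\|e_k\|_*\le R/(100\sqrt p)$, so that $\epsilon\sqrt p\le0.0215$. Let $1\le q\le p$, and assume that $\|z_j\|_*\le r$ for $j<q$. By (3.10),

$$\Big(\sum_{j<q}Y_j^2\Big)^{1/2}\le\epsilon(1+\sqrt p)\Big(\sum_{j<q}\Delta_{(j)}^2\Big)^{1/2}\le0.043\Big(\sum_{j<q}\Delta_{(j)}^2\Big)^{1/2}.$$

The Cauchy–Schwarz inequality then gives

$$\sum_{j<q}\big(15Y_j\Delta_{(j)}+90Y_j^2\big)\le0.82\sum_{j<q}\Delta_{(j)}^2. \tag{3.14}$$

Summing (3.6), we find $\|z_q\|_*^2\le r^2-0.18\sum_{j<q}\Delta_{(j)}^2$. By induction on $q$ and $k$, the method is well defined and

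$$\|e_{k+1}\|_*^2\le\|e_k\|_*^2-0.18\,\Sigma_k. \tag{3.15}$$

Put $\sigma=1-\theta^{2N_k}$, so that $\sigma\le\min\{1,\sum_j(1-\theta^{2l_{k,j}})\}$. By Lemma 3.1,

$$\Delta_{(j)}^2\ge\chi^{-3}(1-\theta^{2l_{k,j}})\|z_j\|_*^2.$$

Hence $\sigma\min_{j<p}\|z_j\|_*^2\le\chi^3\Sigma_k$. Summing (3.6) from $j$ to $p-1$ and using (3.14), we also get $\|z_p\|_*^2\le\|z_j\|_*^2+0.82\,\Sigma_k$ for every $j<p$. Thus

$$\sigma\|e_{k+1}\|_*^2\le(\chi^3+0.82)\Sigma_k\le1.89\,\Sigma_k.$$

With (3.15), this gives $(1+\sigma/10.5)\|e_{k+1}\|_*^2\le\|e_k\|_*^2$. This implies (3.11) and convergence.

Next, (3.7) and Lemma 3.1 give, with $l=l_{k,j}$,

$$\|z_{j+1}\|_*\le\chi_r\big(\theta(x_k)^l+3\epsilon\big)\|z_j\|_*\le\big(\theta^l+(1-\chi_r^{-2})+(\chi_r-1)+3\chi\epsilon\big)\|z_j\|_*.$$

The last three summands are at most $4r/R$, $2.03r/R$ and $6.6r/R$, respectively. This proves (3.12).

Finally, (2.3) and Lemma 3.1(i) give

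$$\Sigma_k\ge\Gamma_k^2\ge\frac2{a\chi}\|e_k\|_{K(x_*)}^2. \tag{3.16}$$

Summing (3.15) over $k$ proves (3.13). □

Estimate (3.12) gives $\limsup_k\|e_k\|_*^{1/k}\le\theta^{\liminf N_k}$. This is the factor familiar from [13, 14], and it is attained for affine $F$ with constant counts. The same estimate gives order at least $p+1$ if $\theta^{l_{k,j}}=O(\|e_k\|_*)$ for all $j$.

Estimate (3.13) remains useful as $\theta\to1$. It shows that $\min_{j<k}\|e_j\|_{K(x_*)}\le\sqrt{3a/k}\,\|e_0\|_*$, whatever the spectrum.

**Remark 3.1** We compare the radius with (1.3) for $p=2$. Let $s_0$ be the least value of $s$ at $x_*$. Since $1-\theta\le2as_0$, we have $r_1<s_0/(2\beta^2\gamma^3L)$.

The diagonal form gives $H^{-1}\preceq\operatorname{Re}((1+i)F'^{-1})$. At $x_*$, therefore,

$$(\sqrt2\gamma)^{-1}I\preceq H\preceq2\beta I,\qquad W,T\succeq\tfrac14s_0H.$$

Suppose that $F$ is holomorphic with symmetric Jacobian, and satisfies the Lipschitz condition of [9], on the open Euclidean ball of radius $r_+=s_0/(4\sqrt2\gamma L)$ about $x_*$. Then (1.2) holds on that ball, and we may take $R=r_+(\sqrt2\gamma)^{-1/2}$. The region in Theorem 3.1 then contains a Euclidean ball of radius greater than $(\beta\gamma)^{3/2}r_1/700$, for every $\alpha$. For small $\beta\gamma$, or a small domain, the ball of [9] can be the larger one.

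If the error may grow temporarily, the radius can be enlarged for large $p$.

**Theorem 3.2** *There is an absolute constant $c>0$ with the following property. If Assumption 3.1 holds and*

$$\|x_0-x_*\|_*\le cR\sqrt{\frac{\ln(p+1)}p},$$

*then Algorithm 1 is well defined and converges to $x_*$, for every $\alpha>0$ and all positive integers $l_{k,j}$.*

*Proof* Rescale so that $R=1$. It suffices to treat $p\ge p_0$, for an absolute constant $p_0$, with $c=1/150$. Theorem 3.1 covers the remaining $p$ after $c$ is decreased.

Take $r=p^{-2/5}$, and take $p_0$ so large that $r\le1/100$ and $15\epsilon+180\epsilon^2\le\frac14$. In Lemma 3.3 we then have

$$15Y\Delta+90Y^2\le\tfrac12\Delta^2+405b^2.$$

Since $405\chi\Lambda^2<2000$, it follows that

$$\|z_{j+1}\|_*^2+\tfrac12\Delta_{(j)}^2\le(1+2000\,\Gamma_k^2)\|z_j\|_*^2\qquad\text{if }\|e_k\|_*,\|z_j\|_*\le r. \tag{3.17}$$

*The first outer step.* We have $2000\,p\Gamma_0^2\le2000\chi p\|e_0\|_*^2\le\frac1{10}\ln(p+1)$. For large $p_0$, induction on $q\le p$ in (3.17) yields

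$$\|z_q\|_*^2+\tfrac12\sum_{j<q}\Delta_{(j)}^2\le(p+1)^{1/10}\frac{\ln(p+1)}p\le r^2. \tag{3.18}$$

*A smoothing estimate.* Suppose that $\|z_j\|_*\le r$ for $0\le j\le p$ in outer step $k$. Put $j_0=\lceil p^{1/4}\rceil$. Some index $j\in\{p-j_0,\dots,p-1\}$ satisfies

$$\Gamma(z_j)\le\Delta_{(j)}\le(\Sigma_k/j_0)^{1/2}.$$

By (3.7) and (3.10), each further step increases $\Gamma$ by at most $24\epsilon\Sigma_k^{1/2}$. Therefore

$$\Gamma(z_p)\le\big(j_0^{-1/2}+24\epsilon j_0\big)\Sigma_k^{1/2}\le C_1p^{-1/8}\Sigma_k^{1/2},$$

with an absolute constant $C_1$. Here $\Gamma$ is taken at $x_k$. Passing to $x_{k+1}$ through the matrix $G$, by (2.3) and Lemma 3.1(i), gives

$$\Gamma_{k+1}^2\le8\chi^2C_1^2p^{-1/4}\Sigma_k.$$

Since $pr^2=p^{1/5}$, a sufficiently large $p_0$ ensures that

$$2000\,pr^2\,\Gamma_{k+1}^2\le\tfrac14\Sigma_k. \tag{3.19}$$

*The later outer steps.* Let $V_k=\|e_{k+1}\|_*^2+\frac12\Sigma_k$. Suppose that $V_k\le r^2$ and that all points of outer step $k$ lie within distance $r$ of $x_*$. This is true for $k=0$ by (3.18). In outer step $k+1$, induction on $q\le p$ using (3.17) and (3.19) gives

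$$\|z_q\|_*^2+\tfrac12\sum_{j<q}\Delta_{(j)}^2\le\|e_{k+1}\|_*^2+\tfrac14\Sigma_k=V_k-\tfrac14\Sigma_k\le r^2.$$

Thus the hypothesis persists, and $V_{k+1}\le V_k-\frac14\Sigma_k$. It follows that $\sum_k\Sigma_k<\infty$, and (3.16) gives $e_k\to0$. □

**Definition 3.1** Let $\varrho_p$ be the supremum of the numbers $\varrho\in(0,1]$ such that Algorithm 1 is well defined and converges to $x_*$ whenever $\|x_0-x_*\|_*<\varrho R$. This is required for every $n$, every problem satisfying Assumption 3.1, every $\alpha>0$ and all positive inner counts. Define $\varrho_p^{\rm mon}$ in the same way, requiring also that $\|e_{k+1}\|_*\le\|e_k\|_*$ for all $k$.

**Theorem 3.3** *There are absolute constants $c,C>0$ such that, for every $p\ge1$,*

$$\frac1{100\sqrt p}\le\varrho_p^{\rm mon}\le\frac C{\sqrt p},\qquad c\sqrt{\frac{\ln(p+1)}p}\le\varrho_p\le C\sqrt{\frac{\ln(p+1)}p}.$$

*The upper bounds already hold for $n=3$, $\alpha=1$ and $l_{k,j}=1$.*

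*Proof* The lower bounds are Theorems 3.1 and 3.2. The upper bounds are proved in Example 1 of Section 5. □

With exact inner solves, one has $z'=-h$ in Lemma 3.3. By (3.8), the radius $R/100$ is then valid for every $p$. The decay in Theorem 3.3 is thus caused by combining a truncated DSS iteration with an old Jacobian.

## 4 Semilocal convergence theorem of the modified Newton-DSS method

We now drop the assumption that a solution is known to exist. Write

$$\|\cdot\|_0=\|\cdot\|_{H(x_0)},\qquad d_0=\|F'(x_0)^{-1}F(x_0)\|_0.$$

**Assumption 4.1** *The holomorphic map $F$ satisfies (1.2), and for some $R>0$,*

$$\{x:\|x-x_0\|_0<R\}\subset\mathbb D,\qquad d_0\le\frac R{105\sqrt p}.$$

**Theorem 4.1** *Under Assumption 4.1, $F$ has exactly one zero $x_*$ in $\mathbb D$, and $\|x_*-x_0\|_0\le1.012\,d_0$. For every $\alpha>0$ and all positive integers $l_{k,j}$, Algorithm 1 is well defined and converges to $x_*$. Estimates (3.11)–(3.13) hold with $R$ replaced by $0.98R$.*

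*Proof* Put $\Phi(x)=x-F'(x_0)^{-1}F(x)$ and $d=1.012\,d_0<0.00964R$. Apply Lemma 3.1 with center $x_0$, and (3.2) in the coordinates at $x_0$. For $\|x-x_0\|_0\le d$, they give

$$\|\Phi'(x)\|_0\le\Lambda\|x-x_0\|_0\le\Lambda d<1,\qquad \|\Phi(x)-x_0\|_0\le d_0+\tfrac12\Lambda d^2\le d.$$

The contraction principle provides a zero $x_*$ in this ball. The zero is unique in the convex set $\mathbb D$, because for $x\ne y$,

$$\operatorname{Re}\big[(1-i)(x-y)^*(F(x)-F(y))\big]=\int_0^1\|x-y\|_{H(y+\tau(x-y))}^2\,d\tau>0.$$

By Lemma 3.1(i), the norms $\|\cdot\|_0$ and $\|\cdot\|_*$ differ by a factor of at most $\sqrt\chi$. Since $0.98\sqrt\chi R+d<R$, Assumption 3.1 holds with radius $0.98R$. Finally,

$$\|x_0-x_*\|_*\le\sqrt\chi\,d\le\frac{0.98R}{100\sqrt p},$$

so Theorem 3.1 applies. □

## 5 Examples

**Example 1** (The upper bounds in Theorem 3.3). Let $0<r\le\frac14$, and let $0<\kappa\le\frac1{100}$ be a small absolute constant. The constants implied by $O(\cdot)$ below do not depend on $\kappa$, $r$ or $p$. Put

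$$\zeta=e^{i\pi/4},\qquad \delta=100\kappa^2r^2,\qquad \lambda=2\kappa r^2,$$

$$A_0=\operatorname{diag}\Big(1-\delta+i\delta,\ \ \delta+i(1-\delta),\ \ \frac{1+i}2\Big).$$

For $x=(v,\xi)\in\mathbb C^2\times\mathbb C$, define

$$F(x)=A_0x+\kappa r\zeta\,\big((r-\xi)v_2,\ (r-\xi)v_1,\ -v_1v_2\big)^\top,\qquad x_*=0.$$

The Jacobian is symmetric, and its diagonal is that of $A_0$. For $\|x\|_2<2$, its off-diagonal entries have modulus at most $3\kappa r$. The product of any two diagonal entries of $W$, or of $T$, is at least $\delta/2=50\kappa^2r^2$. After scaling to unit diagonal, the off-diagonal entries are therefore at most $3/\sqrt{50}<\frac12$ in modulus. Hence $W$ and $T$ are positive definite.

Also $\frac12I\preceq H(0)\preceq2I$. Thus Assumption 3.1 holds with $\mathbb D=\{\|x\|_*<1\}$ and $R=1$.

Take $\alpha=1$, $l_{k,j}=1$ and $x_0=(\kappa r\zeta,\kappa r,r)$, so that $\|x_0\|_*<2r$. For $\alpha=1$, the diagonal form gives $(I-M)A^{-1}=2H^{-1}\bar AH^{-1}$. Since $F'(x_0)=A_0+O(\kappa\lambda)$ and $\delta=O(\kappa\lambda)$,

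$$(I-M(x_0))F'(x_0)^{-1}=\operatorname{diag}(2,-2i,1-i)+O(\kappa\lambda).$$

In the first outer step, a point $x=(v,\xi)\in\mathbb D$ is therefore mapped to $(v',\xi')$, where

$$\begin{aligned}v'&=-\big(I+2\kappa r(r-\xi)J\big)v+O(\kappa\lambda)\|x\|_2,\\ \xi'&=\sqrt2\,\kappa r\,v_1v_2+O(\kappa\lambda)\|x\|_2,\end{aligned}\qquad J=\begin{pmatrix}0&\zeta\\\bar\zeta&0\end{pmatrix}. \tag{5.1}$$

The matrix $J$ is Hermitian and $J^2=I$. Put $\varphi(v)=v^*Jv\le\|v\|_2^2$.

At $x_0$ we have $\xi=r$ and $\varphi(v)=2\kappa^2r^2$. By (5.1), $v'=-v+O(\kappa^2r^3)$ and $\xi'=O(\kappa^2r^3)$. For small $\kappa$, the point $x_{0,1}$ thus satisfies

$$\varphi(v)\ge\kappa^2r^2,\qquad |\xi|\le\sqrt\kappa\,r\|v\|_2. \tag{5.2}$$

At any point of $\mathbb D$ satisfying (5.2), formula (5.1) becomes

$$v'=-(I+\lambda J)v+O(\sqrt\kappa\,\lambda)\|v\|_2,\qquad \xi'=O(\kappa r)\|v\|_2.$$

Fix $\kappa$ small enough. Then $\|v'\|_2\ge\frac12\|v\|_2$, and

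$$\varphi(v')=(1+\lambda^2)\varphi(v)+\big(2+O(\sqrt\kappa)\big)\lambda\|v\|_2^2\ge(1+\lambda)\varphi(v).$$

So (5.2) is preserved. Consequently, for $p\ge2$, either some $x_{0,j}$ leaves $\mathbb D$, or

$$1>\|x_{0,p}\|_*^2\ge\tfrac12\kappa^2r^2(1+\lambda)^{p-1}\ge\tfrac12\kappa^2r^2e^{\kappa r^2p/2}. \tag{5.3}$$

We now make two choices of $r$.

- For $r=\frac2{\kappa\sqrt p}$, the right side of (5.3) exceeds $4r^2>\|x_0\|_*^2$. Hence $\varrho_p^{\rm mon}\le2r$.
- For $r=\frac2\kappa\sqrt{\ln(p+1)/p}$, the right side exceeds $1$, so an iterate must leave $\mathbb D$. Hence $\varrho_p\le2r$.

In both cases $r\le\frac14$ implies $p\ge2$. If the chosen $r$ exceeds $\frac14$, the corresponding radius is at most $1<4r$. This proves Theorem 3.3 with $C=8/\kappa$.

**Example 2** (The Helmholtz problem of [9]). On an $N\times N$ grid with $n=N^2$, the second test problem of [9] is

$$F(x)=\big((N+1)^2(4I-B)+(100+1000i)I\big)x+(e^{x_1},\dots,e^{x_n})^\top,$$

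where $B$ is the adjacency matrix of the grid. The initial guess is $0$. Since $e^{4.6}<100$, condition (1.2) holds on $\mathbb D=\{x:\max_j|x_j|<4.6\}$.

Put $\mu=1101/(N+1)^2$, so that $H(0)=(N+1)^2((4+\mu)I-B)$. The odd powers of $B$ have zero diagonal. Counting closed lattice walks gives

$$(B^{2k})_{jj}\le\binom{2k}k^2\le\frac{16^k}{\pi k}\qquad(k\ge1).$$

The Neumann series therefore yields

$$(H(0)^{-1})_{jj}\le\frac1{4(N+1)^2}\Big[1-\frac1\pi\ln\big(1-(1+\mu/4)^{-2}\big)\Big].$$

For $N\le500$ we have $1-(1+\mu/4)^{-2}>0.002>e^{-2\pi}$, so the bracket is less than $3$. Hence $|x_j|\le\sqrt3\,\|x\|_0/(2(N+1))$, and $R=5.3(N+1)$ is admissible.

Moreover, $T(0)=1000I$ and $\|F(0)\|_2=N$. Diagonalizing $W(0)$ orthogonally gives

$$d_0\le N\Big(\max_{w>0}\frac{w+1000}{w^2+10^6}\Big)^{1/2}=N\sqrt{\frac{1+\sqrt2}{2000}}<0.0348N<\frac R{105\sqrt2}.$$

By Theorem 4.1, the method of [9] converges from this initial guess for every $N\le500$, every $\alpha>0$ and all positive inner counts. This includes the grids $N=30,60,90$ used there.

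## 6 Conclusion

For holomorphic systems satisfying (1.2), the modified Newton-DSS method inherits the unconditional convergence of DSS on a fixed fraction of the largest energy-norm ball about the solution contained in the domain. This fraction does not depend on the parameter, the inner counts, the dimension or the spectrum. With $p$ steps per Jacobian, its worst-case order is exactly $p^{-1/2}$ for monotone convergence and $\sqrt{\ln(p+1)/p}$ for convergence. We have not optimized the numerical constants, and the exact values of $\varrho_p$ and $\varrho_p^{\rm mon}$ remain undetermined.
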